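\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\usig}{\underline{\sigma}}

\begin{document}
\title{A High-dimensional Semi-parametric Bernstein--von Mises Theorem beyond Symmetric Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Bernstein--von Mises (BvM) theorem for sparse high-dimensional linear regression with an unknown error density that need not be symmetric. The prior combines a spike-and-slab distribution with an unrestricted Dirichlet process mixture of normals. The errors may be skewed, supported on a half-line, or without a mean. The normal mixture approximation holds in total variation, at an explicit rate and without a beta-min condition. For smooth errors and a suitable bandwidth prior, the number of active variables can be as large as $n^a$ for any $a<1/3$ under designs with essentially bounded entries, and for any $a<1/2$ under sub-Gaussian designs. The theorem of Lee, Chae and Lin requires symmetry, exponential tails and $a<12/77$. We also prove strong model selection consistency for signals of order $\sqrt{\log p/n}$ without a sub-Gaussian score, and a joint limit for the intercept and slopes when the errors have mean zero and finite variance.
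\end{abstract}

\section{Introduction}

Suppose that the responses $Y=(Y_1,\dots,Y_n)^T$ follow the model
\begin{equation}\label{model}
Y=X\theta+\epsilon ,
\end{equation}
in which $X$ is a fixed $n\times p$ matrix with rows $x_i^T$, $p\ge n$, and the errors are independent with a common unknown density $\eta$. The true coefficient vector has $s_0$ nonzero entries. We ask whether a posterior distribution for $(\theta,\eta)$ recovers this vector, finds its support, and gives credible sets with the right coverage.

For Gaussian errors and spike-and-slab priors, these questions were answered by \citet{CSV}. \citet{JG} extended the theory to Gaussian models with nuisance parameters. For generalized linear models, selection consistency was studied by \citet{LCM}, and a BvM theorem was recently obtained by \citet{LiLu}. In all of these works the response distribution belongs to a known parametric family. Variable selection with more flexible errors was considered by \citet{KD} and \citet{RR}.

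For a nonparametric symmetric error density, \citet{CKK} proved a BvM theorem in fixed dimension. \citet{CLD} treated the sparse model when the true density is a compactly mixed normal and $(s_0\log p)^6=o(n^{1-\zeta})$. The closest work to ours is \citet{LCL}. It allows symmetric locally H\"older densities with exponential tails and smoothness above $16.25$, and requires $s_0\log p$ to grow more slowly than $n^{12/77}$. Its selection result also needs a sub-Gaussian score, and a minimal signal that exceeds $\sqrt{\log p/n}$ by a power of $n$. Those authors single out two open directions: uncertainty quantification without symmetry, for instance under a zero-mean condition, and a theory for polynomial tails.

This paper addresses both. We keep the prior on $\theta$ of \citet{LCL}, and model $\eta$ by a Dirichlet process (DP) mixture that is neither symmetrized nor truncated. Theorem \ref{thm:bvm} gives the BvM theorem without symmetry, with errors that need only a moment of some positive order, and with considerably weaker sparsity and smoothness requirements. The limit involves the centered design, as the fixed-dimensional efficiency theory of \citet{Bickel} predicts. Theorem \ref{thm:mean} adds the intercept of a zero-mean model. Theorem \ref{thm:sel} gives the rate $\sqrt{s_0\log p/n}$ for $\theta$, free of the rate for $\eta$, and selection consistency without a sub-Gaussian score.

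There are two technical points. First, without symmetry, a change in $\theta$ is partly compensated by a translation of $\eta$. A DP with a nonatomic base measure is singular with respect to its translates \citep{KH}, so the usual change of variables in the prior is unavailable. We instead translate the finitely many occupied clusters. Second, we do not expand the likelihood uniformly over a class of densities. A Gaussian Poincar\'e inequality reduces the BvM theorem to a bound on the posterior mean of a gradient. We compute an exponential moment of this gradient under the Bayesian joint law, where the residuals are an i.i.d.\ sample from $\eta$, and transfer the bound to the true law. Gradient-based normal approximations appear in \citet{KGB} and \citet{Kat} for parametric posteriors, and in \citet{Rosa} for functionals. The transfer step is the standard prior mass argument \citep{GGV,Kleijn}.

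Section \ref{sec:prelim} describes the prior and the assumptions, Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The true parameter is $(\theta_0,\eta_0)$, with probability $\PP_0$ and expectation $\EE_0$. We write ``w.h.p.'' for ``with $\PP_0$-probability tending to one''. Constants $c,C>0$, and those hidden in $\lesssim$, may change between lines. They may depend on $\eta_0$ and on the constants in the prior and the assumptions, but not on $n$ or $p$. Inequalities are asserted for large $n$.

The support of $\theta$ is $S_\theta$, and $S_0=S_{\theta_0}$, $s_0=|S_0|$. A set used as a subscript selects coordinates or columns. The symbol $\|\cdot\|$ denotes the Euclidean or the $L_2(\R)$ norm. For nonnegative integrable functions, $d_V(f,g)=\int|f-g|$ and $d_H(f,g)=\|\sqrt f-\sqrt g\|$; we also use $d_V$ for measures. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\Phi$ is the standard normal distribution function. The score of a density $g$ is $q_g=-g'/g$, set to zero where $g=0$, and it acts on vectors coordinatewise. Put $q_0=q_{\eta_0}$ and $\nu=\int q_0^2\eta_0$.

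Let $\bar x=n^{-1}\sum_i x_i$, and let $Z=X-\one\bar x^T$ be the centered design, assumed nonzero. The column space of $Z_S$ is $V_S$, and $H_S$ is the orthogonal projection onto it. The posterior is always computed from $X$, which need not be centered.

\subsection{Prior}

The priors on $\theta$ and $\eta$ are independent. For $\theta$, draw a dimension $s$ from $\pi_p$, a support of size $s$ uniformly, and independent nonzero entries with density $(\lambda/2)e^{-\lambda|t|}$. As in \citet{CSV} and \citet{LCL}, we assume that for some $A_1,\dots,A_4>0$,
\begin{equation}\label{prior}
A_1p^{-A_3}\le\frac{\pi_p(s)}{\pi_p(s-1)}\le A_2p^{-A_4}\quad(1\le s\le p),\qquad \frac{\sqrt n}{p}\le\lambda\le\sqrt{n\log p}.
\end{equation}
For the error density, let
\[
\eta(y)=\int\phi_{\sigma\tau}(y-z)\,dF(z,\tau),\qquad F\sim DP(\alpha),\qquad \sigma^{\kappa}\sim IG(a_0,b_0),
\]
with $F$ and $\sigma$ independent and $\kappa\ge1$. The base measure is $\alpha(dz,d\tau)=\alpha_0\,a(z)\,dz\,G(d\tau)$, where $\alpha_0>0$ and $a$ is a Student $t$ density with more than one degree of freedom. We use only that $\log a$ is Lipschitz, that $a$ has a polynomial lower bound, and that it has a mean. There are two choices of $G$:
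\begin{itemize}
\item[(L)] (Location mixture) $G$ is the point mass at $1$.
\item[(LS)] (Location-scale mixture) $G$ is a Pareto law on $[1,\infty)$ with finite mean.
\end{itemize}
The prior on $\eta$ does not depend on $n$.

\subsection{True Parameter Class}

For a nonnegative $g\in C^k(\R)$, put $D_{g,k}=\max_{1\le j\le k}|g^{(j)}/g|^{1/j}$ on $\{g>0\}$ and $D_{g,k}=0$ elsewhere. We assume that $\eta_0\in C^\beta(\R)$ for an integer $\beta\ge2$, and that, with $D=D_{\eta_0,\beta}$:
\begin{itemize}
\item[(D1)] (Smoothness) $\int D^{2\beta}\eta_0<\infty$.
\item[(D2)] (Some moment) $\int|y|^m\eta_0(y)\,dy<\infty$ for some $m>0$.
\item[(D3)] (Only for the prior (LS)) $\int\{|y|D(y)\}^{2\beta}\eta_0(y)\,dy<\infty$.
\end{itemize}
By (D1), $\eta_0$ is bounded, $0<\nu<\infty$ and $\int q_0\eta_0=0$.

The three conditions hold for every $\beta$ for the Gumbel, log-normal, Student $t$ and Cauchy densities, and for their finite mixtures. They hold for a gamma density with shape above $2\beta$. By H\"older's inequality, they also hold for the densities of \citet{LCL}, with every $m$ and every integer $\beta\ge 2$ below the H\"older exponent.

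Define $\kappa^*=\max(\kappa,1+2\beta/m)$ under (L) and $\kappa^*=\kappa$ under (LS). Put
\[
\gamma=\frac{\kappa^*}{2\beta+\kappa^*},\qquad N=\big\lceil s_0\log p+n^{\gamma}(\log n)^3\big\rceil,\qquad r_n=\sqrt{N/n}.
\]
We assume that $s_0\ge1$ and $\lambda\|\theta_0\|_1\lesssim N$.

\subsection{Design Matrix}

Following \citet{LCL}, we assume $\max_{i,j}|x_{ij}|\le M\sqrt{\log p}$ for a constant $M$. Define
\[
\psi(s)=\inf_{1\le|S_h|\le s}\frac{\|Zh\|}{\sqrt n\|h\|},\qquad
\chi(s)=\max_{|S|\le s,\ |J|\le N}\ \sup_{u\in V_S,\ \|u\|\le1}\|u_J\|,\qquad
b(s)=\max_{|S|\le s}\|\bar x_S\|.
\]
The first is the restricted eigenvalue of the centered design. The second measures how far a sparse fit can concentrate on $N$ observations. Choosing the largest coordinates of a unit vector shows that $\chi(s)\ge\min(r_n,1)$. Corollary \ref{cor:design} bounds these quantities for the usual designs. The assumptions of this section are in force throughout.

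\section{Main Results}\label{sec:main}

\subsection{Posterior Convergence Rates}

Since $\eta$ can absorb a constant, we compare $\eta_0$ with the translate $\tilde\eta=\eta(\cdot-\bar x^T(\theta-\theta_0))$.

\begin{theorem}\label{thm:rate}
There are constants $K_{\dim}$ and $K$ with the following property. Let $s_n=\lceil K_{\dim}N/\log p\rceil$ and $\usig=(KN)^{-1/\kappa}$. If $\chi(s_n)=o(1)$, then the set
\[
\cA_n=\big\{|S_\theta\cup S_0|\le s_n,\ \ \|Z(\theta-\theta_0)\|\le K\sqrt N,\ \ d_H(\tilde\eta,\eta_0)\le Kr_n,\ \ \sigma\ge\usig\big\}
\]
satisfies $\EE_0\Pi(\cA_n^c\mid Y)=o(1)$.
\end{theorem}

This rate for $\theta$ still contains the nonparametric term $n^\gamma$. Theorem \ref{thm:sel} removes it.

\subsection{Bernstein--von Mises Theorem}

For $|S|\le s_n$, let $\cN_S$ be the law under which $\theta_{S^c}=0$ and
\[
\theta_S\sim N\big(\hat\theta_S,(\nu Z_S^TZ_S)^{-1}\big),\qquad
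\hat\theta_S=(Z_S^TZ_S)^{-1}Z_S^T\big\{Z\theta_0+\nu^{-1}q_0(Y-X\theta_0)\big\}.
\]
For larger $S$, let $\cN_S$ be arbitrary. Define $\Pi^\infty(\cdot\mid Y)=\sum_S\Pi(S_\theta=S\mid Y)\,\cN_S$. The weights are the posterior model probabilities, as in \citet{LCL}. If $S\not\supseteq S_0$, the center includes the projection of the omitted signal, as in \citet{CSV}.

\begin{theorem}[Bernstein--von Mises]\label{thm:bvm}
Suppose that $\psi(s_n)$ is bounded away from zero and that, for some $\zeta>0$,
\begin{equation}\label{rho}
\rho_n:=n^{\zeta}N^{1/2+1/\kappa}\chi(s_n)+\frac{N\,b(s_n)+\lambda s_n}{\sqrt n}=o(1).
\end{equation}
Then $d_V\big(\Pi(\theta\in\cdot\mid Y),\Pi^\infty(\cdot\mid Y)\big)\le C\rho_n$ w.h.p. In particular, the $\PP_0$-expectation of this distance tends to zero.
\end{theorem}

For a centered design, the limiting covariance is the inverse Fisher information of the model with $\eta_0$ known. Dropping symmetry then costs nothing to first order.

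\begin{corollary}\label{cor:design}
Let $\lambda s_n=o(\sqrt n)$. The conditions of Theorem \ref{thm:bvm} hold in either of the following cases, where $\zeta'>0$ is arbitrary.
\begin{itemize}
\item[(i)] $\psi(s_n)$ is bounded away from zero and $N^{3+2/\kappa}\le n^{1-\zeta'}$.
\item[(ii)] The rows of $X$ are independent, mean zero, isotropic and uniformly sub-Gaussian, and $N^{2+2/\kappa}\le n^{1-\zeta'}$. In this case the design conditions hold with probability tending to one.
\end{itemize}
\end{corollary}

Suppose that $\kappa^*=\kappa$, which is always so under (LS). Case (i) then requires $\beta>\kappa+1$ and allows $s_0\log p\le n^a$ for $a<\kappa/(3\kappa+2)$. Case (ii) requires $\beta>\kappa/2+1$ and allows $a<\kappa/(2\kappa+2)$. These bounds increase to $1/3$ and $1/2$ with $\kappa$. Some values follow.
\begin{center}
\begin{tabular}{lccc}
\hline
 & symmetry & entries $O(\sqrt{\log p})$ & sub-Gaussian design\\
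\hline
\citet{LCL}, $\kappa=6$ & needed & $a<12/77$, $\beta>16.25$ & $a<12/77$, $\beta>16.25$\\
This paper, $\kappa=1$ & not needed & $a<1/5$, $\beta\ge3$ & $a<1/4$, $\beta\ge2$\\
This paper, $\kappa=2$ & not needed & $a<1/4$, $\beta\ge4$ & $a<1/3$, $\beta\ge3$\\
This paper, $\kappa=6$ & not needed & $a<3/10$, $\beta\ge8$ & $a<3/7$, $\beta\ge5$\\
\hline
\end{tabular}
\end{center}

When $\eta$ has a mean, \eqref{model} is a regression with zero-mean errors and intercept $\int y\,\eta(y)\,dy$. It is convenient to replace the intercept by the mean response at $\bar x$,
\[
\mu=\bar x^T\theta+\int y\,\eta(y)\,dy .
\]
The next result says that $\mu$ is asymptotically normal and independent of $\theta$ under the posterior.

\begin{theorem}[Intercept]\label{thm:mean}
Assume the conditions of Theorem \ref{thm:bvm}, with the prior (L) and $m\ge2$. Let $\varsigma^2$ be the variance of $\eta_0$. Then, in $\PP_0$-probability,
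\[
\int\sup_{t\in\R}\Big|\Pi\big(\sqrt n(\mu-\bar Y)\le t\mid\theta,Y\big)-\Phi(t/\varsigma)\Big|\,d\Pi(\theta\mid Y)\longrightarrow0 .
\]
\end{theorem}

The posterior thus uses the information $\nu$ for the slopes and $1/\varsigma^2$ for $\mu$. These are the efficient values in the classical zero-mean model \citep{BKRW}. A finite variance can suffice: $\kappa=6$, $\beta=5$ and $m=2$ are admissible in case (ii).

\subsection{Strong Model Selection Consistency}

\begin{theorem}\label{thm:sel}
Under the conditions of Theorem \ref{thm:bvm}, there is a constant $K'$ such that the posterior probability of each of the following events tends to one in $\PP_0$-probability:
\begin{itemize}
\item[(i)] $|S_\theta\setminus S_0|\le K'|S_0\setminus S_\theta|$;
\item[(ii)] $\|\theta_{0,S_0\setminus S_\theta}\|^2\le K'|S_0\setminus S_\theta|\log p/n$;
\item[(iii)] $\|Z(\theta-\theta_0)\|^2\le K's_0\log p$.
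\end{itemize}
\end{theorem}

Part (i) excludes strict supersets of $S_0$, and does so for every $A_4>0$. The corresponding result of \citet{LCL} needs a sub-Gaussian score and a lower bound on $A_4$ that depends on $\eta_0$. Part (iii) gives $\|\theta-\theta_0\|\lesssim\sqrt{s_0\log p/n}$.

\begin{corollary}[Selection]\label{cor:sel}
Assume the conditions of Theorem \ref{thm:bvm} and $\min_{j\in S_0}\theta_{0,j}^2>K'\log p/n$. Then
\[
\EE_0\Pi(S_\theta=S_0\mid Y)\to1,\qquad \EE_0\,d_V\big(\Pi(\theta\in\cdot\mid Y),\cN_{S_0}\big)\to0 .
\]
For deterministic $x\in\R^p$ with $x_{S_0}\ne0$, equal-tailed credible intervals for $x^T\theta$ have asymptotically exact coverage. If the conditions of Theorem \ref{thm:mean} also hold, so do those for the mean response $x^T\theta+\int y\,\eta(y)\,dy$, for every deterministic $x$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Symmetry, exponential tails and a sub-Gaussian score are all unnecessary for efficient Bayesian inference in the sparse model \eqref{model}. Some restrictions remain. We do not claim that the exponents in Corollary \ref{cor:design} are optimal, and approaching $1/3$ or $1/2$ requires a large $\kappa$ and a smooth density. As in \citet{LCL}, we bound $\lambda\|\theta_0\|_1$. Our translation argument needs a base density with a Lipschitz logarithm, which excludes a normal base measure. Finally, the limit for the intercept is in Kolmogorov distance, and we have not treated an intercept defined through the median.

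\appendix

\section{Notation for Proofs}

Let $\bP$, with expectation $\bE$, be the Bayesian joint law. Under it, $(\theta,F,\sigma)$ is drawn from the prior, the pairs $(z_i,\tau_i)$ are i.i.d.\ from $F$, the $W_i$ are independent standard normal variables, and
\[
\xi_i=z_i+\sigma\tau_iW_i,\qquad Y=X\theta+\xi .
\]
The posterior is $\bP(\cdot\mid Y)$. Let $\cK$ be the number of distinct pairs $(z_i,\tau_i)$, and let $\cL(\xi)=\int\prod_i\eta(\xi_i)\,d\Pi(\eta)$.

Under any law, $\epsilon$ stands for $Y-X\theta_0$. For a density $g$ and $v\in\R^n$, put $L_{g,v}=\prod_ig(\epsilon_i-v_i)$, and let $E_{g,v}$ be the expectation when $\epsilon$ has this density. Under $\bP$, given $(\theta,F,\sigma)$, the density of $\epsilon$ is $L_{\tilde\eta,v(\theta)}$, where $v(\theta)=Z(\theta-\theta_0)$.

Let $\cM_n$ be the class of normal mixtures whose components all have standard deviation at least $\usig$. It is closed under translation. Put $\cV=\bigcup_{|S|\le s_n}V_S$, and note that $\one^Tu=0$ for $u\in\cV$. We abbreviate $\chi(s_n),\psi(s_n),b(s_n)$ to $\chi,\psi,b$.

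Under the conditions of Theorem \ref{thm:bvm}, define
\[
T=n^\zeta N^{1/\kappa},\quad \delta=T\chi\sqrt N,\quad q_*=q_0\,I(|q_0|\le T),\quad \Lambda(v)=v^Tq_*(\epsilon)-\tfrac\nu2\|v\|^2 .
\]
Since $r_n\le\chi$ and $N\ge n^{\kappa/(2\beta+\kappa)}$, we have
\begin{equation}\label{rel}
\max(Tr_n,\,N/\sqrt n)\le\delta\le\rho_n=o(1),\qquad T^{-\beta}\le n^{-\zeta}r_n,\qquad (T\usig)^{-1}\lesssim n^{-\zeta}.
\end{equation}
The gradient of $\log L_{g,v}-\Lambda(v)$ with respect to $v$ is
\[
\Delta_{g,v}=q_g(\epsilon-v)-q_*(\epsilon)+\nu v .
\]

We use three standard descriptions of the DP; see \citet{GVbook}. First, $F$ is a stick-breaking sum with i.i.d.\ atoms and independent Beta$(1,\alpha_0)$ fractions. Second, given the partition of $\{1,\dots,n\}$ induced by ties, the distinct pairs $(z_i,\tau_i)$ are i.i.d.\ from $\alpha/\alpha_0$, and $\cK$ is a sum of independent Bernoulli variables with means $\alpha_0/(\alpha_0+i-1)$. Third, a DP whose base measure is a finite sum is a Dirichlet-weighted combination of independent DPs. We also use that $d_H^2\le d_V$, that $d_H^2(\sum f_j,\sum g_j)\le\sum d_H^2(f_j,g_j)$, and that
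\begin{equation}\label{perturb}
d_V\big(\phi_s(\cdot-z),\phi_{s'}(\cdot-z')\big)\lesssim|z-z'|/s+|\log(s/s')| .
\end{equation}

\section{Proofs for Posterior Convergence Rates}

\begin{lemma}\label{lem:transfer}
Suppose that $N=o(n)$. There is a constant $C_0$ such that, for every sequence of nonnegative functions $\Xi_n$ of the data, the parameters and the latent variables,
\[
\bE(\Xi_n\mid Y)\le e^{C_0N}\,\bE\,\Xi_n\quad\text{w.h.p.}
\]
\end{lemma}

\begin{proof}
Let $R_n=\prod_i\eta(Y_i-x_i^T\theta)/\eta_0(\epsilon_i)$. It suffices to show that, for some $C$, the event $\Omega_n=\{\int R_n\,d\Pi\ge e^{-CN}\}$ holds w.h.p. On $\Omega_n$, the $\PP_0$-density of $Y$ is at most $e^{CN}$ times its $\bP$-density. Hence $\EE_0\{I_{\Omega_n}\bE(\Xi_n\mid Y)\}\le e^{CN}\bE\,\Xi_n$, and Markov's inequality gives the claim with $C_0=C+1$.

Write $F=(1-\omega)F_1+\omega F_2$, where $F_1,F_2\sim DP(\alpha/2)$ and $\omega\sim\mathrm{Beta}(\alpha_0/2,\alpha_0/2)$ are independent. Let $\eta_1,\eta_2$ be the corresponding densities. Take $\sigma_n$ and the mixture with $k_n$ components from Lemma \ref{lem:approx}. Let $\mathcal B$ be the event that
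\begin{itemize}
\item $S_\theta=S_0$ and $\|\theta-\theta_0\|_\infty\le p^{-3}$;
\item $1/(2n)\le\omega\le1/n$ and $1\le\sigma/\sigma_n\le1+1/n$;
\item the first $k_n$ atoms and stick-breaking fractions of $F_1$ are within $n^{-3}$ of those of that mixture.
\end{itemize}
By \eqref{prior}, $\pi_p(0)\ge1/2$, and the first requirement has prior probability at least $p^{-Cs_0}e^{-\lambda\|\theta_0\|_1}$. The second has probability at least $n^{-C}e^{-C\sigma_n^{-\kappa}}$, where $\sigma_n^{-\kappa}\le n^\gamma$. The third has probability at least $n^{-Ck_n}$. Thus $\Pi(\mathcal B)\ge e^{-CN}$.

On $\mathcal B$, the weights of $F_1$ differ from those of the mixture by $O(k_n^2n^{-3})=O(1/n)$ in total, and $|x_i^T(\theta-\theta_0)|\le1/n$. Put $f_i=\eta_1(\cdot-x_i^T(\theta-\theta_0))$. By \eqref{perturb} and Lemmas \ref{lem:root} and \ref{lem:approx}, $d_H^2(f_i,\eta_0)\lesssim n^{\gamma-1}$.

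Let $t_i=f_i(\epsilon_i)/\eta_0(\epsilon_i)$ and $J=\{i:t_i<1/4\}$. We bound $\eta$ below by $(1-\omega)\eta_1$ for $i\notin J$, and by $\omega\eta_2$ for $i\in J$. By (D2), $\max_i|\epsilon_i|\le n^{2/m}$ w.h.p. On that event, keeping only the partition of $J$ into singletons gives
\[
\int\prod_{i\in J}\eta_2(\xi_i)\,d\Pi(F_2)\ge\prod_{i\in J}\frac{\alpha_0}{\alpha_0+2n}\iint\phi_{\sigma\tau}(\xi_i-z)a(z)\,dz\,G(d\tau)\ge n^{-C|J|}.
\]
Since $\eta_0$ is bounded, $\int R_n\,d\Pi(F_2)\ge\frac14\exp\{-\sum_i\Psi(t_i)\}$. Here $\Psi(t)=-\log t$ for $t\ge1/4$, and $\Psi(t)=C\log n$ otherwise. We have
\[
\Psi(t)\le2(1-\sqrt t)+C(\log n)(1-\sqrt t)^2 .
\]
Also $\EE_0(1-\sqrt{t_i})=d_H^2(f_i,\eta_0)/2$ and $\EE_0(1-\sqrt{t_i})^2\le d_H^2(f_i,\eta_0)$. By independence, $\EE_0\{\sum_i\Psi(t_i)\}_+\lesssim n^\gamma\log n=o(N)$, uniformly on $\mathcal B$. Jensen's inequality for $\Pi(\cdot\mid\mathcal B)$ and Markov's inequality now give $\int R_n\,d\Pi\ge\frac14\Pi(\mathcal B)e^{-N}$ w.h.p.
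\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The assumption $\chi=o(1)$ implies $N=o(n)$. We prove the stronger statement
\begin{equation}\label{expo}
\Pi(\cA_n^c\mid Y)\le e^{-(C_0+7)N}\quad\text{w.h.p.}
\end{equation}

\emph{Step 1: a sieve.} We adapt the stick-breaking sieve of \citet{STG}. Let $\pi_j$ and $(z_j^*,\tau_j^*)$ be the weights and atoms of $F$. For a large constant $K_1$, put $l_n=\lceil K_1N/\log n\rceil$. Let $\mathcal F_n$ be the set where
\begin{gather*}
|S_\theta|\le K_1N/\log p,\qquad\|\theta\|_\infty\le p^3,\qquad(K_1N)^{-1/\kappa}\le\sigma\le e^{K_1N},\\
\sum_{j>l_n}\pi_j\le1/n,\qquad\prod_{j\le l_n}(1+|z_j^*|)\tau_j^*\le e^{K_1N}.
\end{gather*}
The prior probabilities that these five conditions fail are at most, respectively,
\[
e^{-cK_1N},\qquad pe^{-p^2},\qquad e^{-cK_1N},\qquad(e\alpha_0\log n/l_n)^{l_n},\qquad C^{l_n}e^{-K_1N}.
\]
The fourth bound holds because $-\log\sum_{j>l_n}\pi_j$ is gamma distributed with shape $l_n$ and rate $\alpha_0$; it is at most $e^{-\gamma K_1N}$. The fifth is Markov's inequality. Fix $K_1$ so that $\Pi(\mathcal F_n^c)\le e^{-(C_0+8)N}$, and put $K_{\dim}=K_1+1$.

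Round the entries of $\theta$ to a grid of mesh $p^{-4}$. Round $\log\sigma$ and the first $l_n$ weights and atoms to a grid of mesh $n^{-2}$. By \eqref{perturb}, parameters with the same rounding give densities of each $Y_i$ within $O(1/n)$ in $d_V$. The number of rounded atom vectors is at most
\[
e^{2K_1N}\Big[C\sum_{(z,\tau)\text{ in the grid},\ \tau\ge1}\{(1+|z|)\tau\}^{-2}\Big]^{l_n}\le e^{2K_1N}n^{Cl_n}.
\]
The other coordinates take at most $p^{CN/\log p}n^{Cl_n}$ values. Hence there are at most $e^{CN}$ cells.

\emph{Step 2: tests.} Let $d_n^2$ be the average over $i$ of the squared Hellinger distances between the laws of $Y_i$. By Lemma 2 of \citet{GV07}, for product measures $P_0,P_1$ there is a test of $P_0$ against the product measures $P$ with $d_n(P,P_1)\le d_n(P_0,P_1)/18$ whose two error probabilities are at most $e^{-cnd_n^2(P_0,P_1)}$. Take one such test for each cell containing a point with $nd_n^2>K_2N$, where distance is measured from the truth. Reject if any of these tests exceeds $1/2$. For large $K_2$, the resulting test $\varphi_n$ vanishes w.h.p., and its type II error on $\mathcal F_n\cap\{nd_n^2>K_2N\}$ is at most $e^{-(C_0+8)N}$. Apply Lemma \ref{lem:transfer} to
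\[
\Xi_n=I_{\mathcal F_n^c}+(1-\varphi_n)I_{\mathcal F_n\cap\{nd_n^2>K_2N\}} .
\]
This proves \eqref{expo} with $\mathcal F_n\cap\{nd_n^2\le K_2N\}$ in place of $\cA_n$.

\emph{Step 3: identification.} We show that this set lies in $\cA_n$. Let $v=v(\theta)\in\cV$ and $h_i=d_H(\tilde\eta,\eta_0(\cdot+v_i))$, so that $\sum_ih_i^2\le K_2N$. Choose $j$ with $h_j$ minimal and put $y=v-v_j\one$. By the triangle inequality, $d_H(\eta_0(\cdot+y_i),\eta_0)\le2h_i$. Lemma \ref{lem:root} gives $\sum_i\min(y_i^2,1)\lesssim N$.

Therefore $J=\{i:|y_i|>1\}$ satisfies $|J|\lesssim N$ and $\|y_{J^c}\|\lesssim\sqrt N$. Since $\|y\|^2=\|v\|^2+nv_j^2$ and $r_n\le\chi$,
\[
\|y_J\|\le\|v_J\|+|J|^{1/2}|v_j|\lesssim\chi\|y\| .
\]
As $\chi=o(1)$, we get $\|y\|\lesssim\sqrt N$. Hence $\|v\|\lesssim\sqrt N$, $|v_j|\lesssim r_n$ and $d_H(\tilde\eta,\eta_0)\le h_j+C|v_j|\lesssim r_n$.
\end{proof}

\section{Proofs for Bernstein--von Mises Theorem}

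The lemmas in this and the next appendix assume the conditions of Theorem \ref{thm:bvm}. Call a pair $(g,v)$ \emph{local} if
\[
g\in\cM_n,\qquad d_H(g,\eta_0)\le Kr_n,\qquad v\in\cV,\qquad\|v\|\le(K+1)\sqrt N .
\]

\begin{lemma}[Gradient bound]\label{lem:grad}
Uniformly over local pairs $(g,v)$ and $u\in\cV$ with $\|u\|\le2$,
\[
E_{g,v}\exp\big\{(N/\delta)\,u^T\Delta_{g,v}\big\}\le e^{CN}.
\]
\end{lemma}

\begin{proof}
Write $E=E_{g,v}$ and $\Delta=\Delta_{g,v}$. Let $J$ index the $N$ largest values of $|u_i|$. By the definition of $\chi$,
\begin{equation}\label{spread}
\|u_J\|\le2\chi,\qquad\max_{i\notin J}|u_i|\le2\chi/\sqrt N,\qquad \max(\|v_J\|,\|v\|_\infty)\lesssim\chi\sqrt N=\delta/T .
\end{equation}
Put $g_t=g(\cdot-t)$. Lemma \ref{lem:root} gives $d_H(g_t,\eta_0)\lesssim r_n+|t|$, so by Lemma \ref{lem:score}(ii),
\begin{equation}\label{close}
\|q_{g_t}\sqrt{g_t}-q_0\sqrt{\eta_0}\|+\|q_*\sqrt{g_t}-q_0\sqrt{\eta_0}\|\lesssim T(r_n+|t|).
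\end{equation}
The right side is $O(\delta)$ for $|t|\le\|v\|_\infty$.

\emph{The mean.} Let $Q(t)=\int q_*g_t$. Then $Q'(t)=\int q_*q_{g_t}g_t$, and \eqref{close} gives $|Q'(t)-\nu|\lesssim T(r_n+|t|)$ for $|t|\le\|v\|_\infty$. Hence
\[
E\Delta_i=\nu v_i-Q(v_i)=-Q(0)+O\big(Tr_n|v_i|+Tv_i^2\big).
\]
Without symmetry, $Q(0)$ need not vanish. It cancels from $u^T\Delta$ because $\one^Tu=0$. By \eqref{spread}, $\sum_i|u_i|v_i^2\lesssim\chi^3N+\chi\sqrt N\lesssim\chi\sqrt N$. Also $r_n\sum_i|u_iv_i|\lesssim\chi\sqrt N$. Thus $|E\,u^T\Delta|\lesssim\delta$.

\emph{The fluctuation.} The variables $U_i=\Delta_i-E\Delta_i$ are independent. Put $a_i=(N/\delta)u_i$ and $\bar q_i=q_g(\epsilon_i-v_i)$. By Lemma \ref{lem:score}(i) and \eqref{rel}, $\bar q_i/T$ is sub-Gaussian with parameter $O(n^{-\zeta})$. Moreover $|U_i|\le2T+|\bar q_i|$. So $U_i$ is sub-Gaussian with parameter $O(T)$, and
\[
\prod_{i\in J}Ee^{a_iU_i}\le\exp\big\{CT^2(N/\delta)^2\|u_J\|^2\big\}\le e^{CN}.
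\]
For $i\notin J$ we have $|a_i|\le2/T$, and \eqref{close} gives $EU_i^2\lesssim T^2(r_n^2+v_i^2)$. Use $e^x\le1+x+x^2e^{|x|}$ and split according to whether $|\bar q_i|\le T$. This gives
\[
Ee^{a_iU_i}\le1+e^6a_i^2EU_i^2+Ce^{-cn^{2\zeta}}\le1+C(r_n^2+v_i^2).
\]
The product over $i\notin J$ is at most $\exp\{C(N+\|v\|^2)\}\le e^{CN}$.
\end{proof}

\begin{lemma}[Translation]\label{lem:shift}
Let $\cL_k(\xi)=\cL(\xi)\bP(\cK=k\mid\xi)$. For all $\xi\in\R^n$ and $t\in\R$,
\[
\cL_k(\xi-t\one)\le e^{Ck|t|}\cL_k(\xi),\qquad
\big|\bE\{\one^Tq_\eta(\xi)\mid\xi\}\big|\le C\,\bE(\cK\mid\xi).
\]
Moreover $\bE e^{\cK}\le e^N$, and $\bE(\cK\mid Y)\lesssim N$ w.h.p.
\end{lemma}

\begin{proof}
The function $\cL_k$ is a weighted sum, over partitions $B_1,\dots,B_k$ of $\{1,\dots,n\}$, of the prior mean over $\sigma$ of
\[
\prod_{j=1}^k\iint\prod_{i\in B_j}\phi_{\sigma\tau}(\xi_i-z)\,a(z)\,dz\,G(d\tau).
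\]
Replacing $\xi$ by $\xi-t\one$ replaces $a(z)$ by $a(z-t)\le e^{C|t|}a(z)$ in each factor. This proves the first bound, and also the reverse bound with $e^{-Ck|t|}$.

We have $\eta\le\sigma^{-1}$ and $|\eta'|\le\sigma^{-2}$, and $\sigma$ has all negative moments. So $\cL$ is positive and continuously differentiable, with
\begin{equation}\label{fisher}
-\nabla\log\cL(\xi)=\bE\{q_\eta(\xi)\mid\xi\}.
\end{equation}
Summing the two-sided bound over $k$ and letting $t\to0$ proves the second bound.

The Bernoulli representation of $\cK$ gives $\bE e^{\cK}\le n^C\le e^N$. By Jensen's inequality and Lemma \ref{lem:transfer}, $\bE(\cK\mid Y)\le\log\bE(e^{\cK}\mid Y)\le(C_0+1)N$ w.h.p.
\end{proof}

We use the Gaussian $L_1$-Poincar\'e inequality \citep[Theorem 2.2]{Pisier} in the following form. If a probability measure $P$ has a positive, locally Lipschitz density $f$ with respect to a nondegenerate normal law $\cN$ with covariance $\Sigma$, then in every dimension
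\begin{equation}\label{pisier}
d_V(P,\cN)=\int|f-1|\,d\cN\le\sqrt{\pi/2}\int\|\Sigma^{1/2}\nabla\log f\|\,dP .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
\emph{Step 1: truncating the score.} Let $\cN_S^*$ be $\cN_S$ with $q_*$ in place of $q_0$. Its density in $\theta_S$ is proportional to $e^{\Lambda(v(\theta))}$. Put $y=(q_0-q_*)(\epsilon)$. Since $|q_0|\le D$, (D1) and \eqref{rel} give
\[
\EE_0\#\{i:y_i\ne0\}\lesssim nT^{-2\beta}=o(N),\qquad\EE_0\|y\|^2\lesssim nT^{2-2\beta}=o(NT^2).
\]
So w.h.p.\ $y$ has at most $N$ nonzero entries and $\|y\|\le T\sqrt N$. Then $\|H_Sy\|\le\chi\|y\|\le\delta$, and hence $d_V(\cN_S,\cN_S^*)\lesssim\delta$, simultaneously for all $|S|\le s_n$.

\emph{Step 2: reduction to the gradient.} Let $P_S$ be the posterior of $\theta$ given $S_\theta=S$. Its density is proportional to $\cL(Y-X\theta)e^{-\lambda\|\theta\|_1}$. Put $f_S=dP_S/d\cN_S^*$ and $\Delta=\Delta_{\tilde\eta,v(\theta)}$. We have $q_{\tilde\eta}(\epsilon-v(\theta))=q_\eta(\xi)$ and $X_S=Z_S+\one\bar x_S^T$. Also, $\theta$ is independent of $(\eta,\cK,\xi)$ under $\bP$. So \eqref{fisher} gives, almost everywhere,
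\[
\nabla\log f_S=Z_S^T\,\bE(\Delta\mid\theta,Y)+\bar x_S\,\bE\{\one^Tq_\eta(\xi)\mid\theta,Y\}-\lambda\,\mathrm{sign}(\theta_S).
\]
Apply \eqref{pisier} with $\Sigma=(\nu Z_S^TZ_S)^{-1}$, whose operator norm is $O(1/n)$. Averaging over $S$ and using Lemma \ref{lem:shift}, we obtain
\begin{equation}\label{reduce}
\sum_{|S|\le s_n}\Pi(S_\theta=S\mid Y)\,d_V(P_S,\cN_S^*)\lesssim\bE\big(\|H_{S_\theta}\Delta\|\bigm|Y\big)+\frac{b\,\bE(\cK\mid Y)+\lambda\sqrt{s_n}}{\sqrt n}.
\end{equation}
The last term is $O(\rho_n)$ w.h.p.

\emph{Step 3: bounding the gradient.} On $\cA_n$, the pair $(\tilde\eta,v(\theta))$ is local. A $1/2$-net of the unit sphere of $V_S$ can be chosen with at most $5^{|S|}$ points, and $\|H_S\Delta\|$ is at most the maximum of $2u^T\Delta$ over the net. Conditioning on the parameters and applying Lemma \ref{lem:grad}, we get
\[
\bE\exp\big\{(N/\delta)\|H_{S_\theta}\Delta\|I_{\cA_n}\big\}\le1+5^{s_n}e^{CN}\le e^{CN}.
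\]
By Lemma \ref{lem:transfer} and Jensen's inequality, $\bE(\|H_{S_\theta}\Delta\|I_{\cA_n}\mid Y)\lesssim\delta$ w.h.p.

Outside $\cA_n$ a crude bound suffices. We have $\bE\,q_\eta(\xi_i)^2\le\bE\sigma^{-2}$, $T\le\sqrt n$, $\bE\|\theta\|_1^2\le2p^2/\lambda^2$ and $\|\theta_0\|_1\lesssim N/\lambda$. Hence $\bE\|\Delta\|^2\le p^5\le e^{5N}$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:transfer} and \eqref{expo}, w.h.p.
\[
\bE(\|\Delta\|I_{\cA_n^c}\mid Y)\le\big\{e^{(C_0+5)N}e^{-(C_0+7)N}\big\}^{1/2}=e^{-N}\le\delta .
\]
Thus \eqref{reduce} is $O(\rho_n)$ w.h.p. By \eqref{expo}, the models with $|S|>s_n$ have total weight at most $e^{-N}$ w.h.p. Together with Step 1, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
(i) A unit vector $u\in\cV$ satisfies $\|u\|_\infty\le2M\psi^{-1}\sqrt{s_n\log p/n}\lesssim r_n$. Hence $\chi\lesssim N/\sqrt n$. Also $b\le M\sqrt{s_n\log p}\lesssim\sqrt N$. So \eqref{rho} holds for $\zeta<\zeta'/2$.

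(ii) The singular values of a $k\times s$ matrix with such rows lie within $C(\sqrt s+t)$ of $\sqrt k$, with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.6.1]{Versh}. Apply this with $t=C\sqrt N$ to $X_S$ and to the single row $\sqrt n\,\bar x_S^T$, and take a union bound over $|S|\le s_n$. This gives $b\lesssim r_n$ and $\psi\ge1/2$. Apply it with $t=C\sqrt{N\log n}$ to all $N\times s_n$ submatrices of $X$. This gives $\chi\lesssim r_n\sqrt{\log n}$, so \eqref{rho} again holds for $\zeta<\zeta'/2$. The bound on the entries follows from a union bound, since $p\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
In this proof, stochastic orders refer to the law under which $Y\sim\PP_0$ and all other variables are drawn from $\bP(\cdot\mid Y)$. Bars denote averages. Put $c_i=z_i-\bar z$, and let $\mathcal G$ be the $\sigma$-field generated by $Y,\theta,\sigma$ and $c=(c_i)$. We have
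\[
\mu-\bar Y=(\bar z-\bar\xi)+\Big(\int z\,dF-\bar z\Big).
\]

\emph{Step 1: the variance.} Under $\bP$, $W$ is independent of $c$. For large $C$, the inequalities
\[
\big|\|W\|^2/n-1\big|+|\bar W|\le Cr_n,\qquad\|W\|_\infty\le C\sqrt N,\qquad|c^TW|\le C\sqrt N\|c\|,\qquad\cK\le CN
\]
therefore fail with $\bP$-probability at most $e^{-(C_0+1)N}$. By Lemma \ref{lem:transfer} we may assume that they hold, and that $\cA_n$ holds. Now
\[
c+\sigma(W-\bar W\one)=\xi-\bar\xi\one=\epsilon-\bar\epsilon\one-v(\theta).
\]
The squared norm of the left side is $(1+O(r_n))(\|c\|^2+n\sigma^2)$. That of the right side is $n\varsigma^2+o_P(n)$. Also $\|\epsilon\|_\infty=o_P(\sqrt n)$, because the variance is finite. Consequently
\begin{equation}\label{var}
\sigma^2+\|c\|^2/n=\varsigma^2+o_P(1),\qquad\|c\|_\infty=o_P(\sqrt n).
\end{equation}
Moreover $\bar z=\bar\epsilon-\bar x^T(\theta-\theta_0)-\sigma\bar W=O_P(1)$, since $|\bar x^T(\theta-\theta_0)|\lesssim b\,r_n=o(1)$.

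\emph{Step 2: the common shift.} The vector $c$ determines the partition. Let $c_1^*,\dots,c_\cK^*$ be its distinct values. Given the partition, the map from the cluster locations to $(\bar z,c)$ is linear. So the conditional density of $\bar z$ given $\mathcal G$ is proportional to
\[
\exp\{-n(\bar z-\bar\xi)^2/(2\sigma^2)\}\prod_{j\le\cK}a(c_j^*+\bar z).
\]
By \eqref{pisier}, its distance $d_V$ from $N(\bar\xi,\sigma^2/n)$ is at most $C\cK\sigma/\sqrt n$. This is $o_P(1)$ by \eqref{rel}.

\emph{Step 3: the weights.} Here we argue as for the Bayesian bootstrap \citep{Lo}. Given $\mathcal G$ and $\bar z$, the law of $F$ is $DP(\alpha+\sum_i\delta_{z_i})$. So we may write
\[
F=\Big(\Gamma_0F_0+\sum_{i=1}^n\Gamma_i\delta_{z_i}\Big)\Big/\sum_{i=0}^n\Gamma_i .
\]
Here $F_0\sim DP(\alpha)$, $\Gamma_0\sim\mathrm{Gamma}(\alpha_0,1)$ and $\Gamma_i\sim\mathrm{Exp}(1)$ are independent of each other and of $(\mathcal G,\bar z)$. Since $\sum_ic_i=0$ and $\bar z=O_P(1)$,
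\[
\sqrt n(\mu-\bar Y)=\sqrt n(\bar z-\bar\xi)+n^{-1/2}\sum_i(\Gamma_i-1)c_i+o_P(1).
\]
The two leading terms are independent given $\mathcal G$. By Step 2, \eqref{var} and Lindeberg's theorem, the conditional law of the left side converges weakly to $N(0,\varsigma^2)$ in probability. The limit is continuous, so the Kolmogorov distance tends to zero in probability, and hence in mean. Taking conditional expectations given $(\theta,Y)$ completes the proof.
\end{proof}

\section{Proofs for Strong Model Selection Consistency}

\begin{lemma}\label{lem:ratio}
Let $(g,v)$ and $(g,v')$ be local pairs, with $v,v'\in V_S$ for one set $S$ of size at most $s_n$. Then $\int L_{g,v}^2/L_{g,v'}\le e^{CN}$. For every constant $A$ there is a constant $C_A$ such that the inequality
\[
\log(L_{g,v}/L_{g,v'})\le\Lambda(v)-\Lambda(v')+C_A\,\delta\,\|v-v'\|
\]
fails with probability at most $e^{-AN}$ under $L_{g,v}$.
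\end{lemma}

\begin{proof}
We have $\|v-v'\|_\infty\lesssim\delta/T$. By Lemma \ref{lem:score}(iii), the integral is at most $\exp(C\|v-v'\|^2+C)\le e^{CN}$.

For the second claim, assume $v\ne v'$. Put $u=(v-v')/\|v-v'\|$ and $v^t=v'+t(v-v')$. The pairs $(g,v^t)$, $0\le t\le1$, are local, and
\[
\frac{\log(L_{g,v}/L_{g,v'})-\Lambda(v)+\Lambda(v')}{\|v-v'\|}=\int_0^1u^T\Delta_{g,v^t}\,dt=:\Upsilon .
\]
By Jensen's inequality, the Cauchy--Schwarz inequality and Lemma \ref{lem:grad},
\[
E_{g,v}e^{N\Upsilon/\delta}\le\int_0^1\Big\{E_{g,v^t}e^{2(N/\delta)u^T\Delta_{g,v^t}}\int L_{g,v}^2/L_{g,v^t}\Big\}^{1/2}dt\le e^{CN}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
For $S\ne S_0$ with $|S\cup S_0|\le s_n$, put
\[
I=S\cap S_0,\quad B=S\setminus S_0,\quad B_0=S_0\setminus S,\quad k=|B|,\quad l=|B_0|,\quad d=k+l .
\]
At most $p^d$ sets $S$ have a given value of $d$. Below, $o(d)$ means $d$ times a sequence that tends to zero uniformly in $S$. An integral over $\R^0$ means evaluation.

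\emph{Step 1: a map into the true model.} Add to the Bayesian model an independent variable $\omega$, uniform on $[0,1/p]^{S_0}$. For $\theta$ with support $S$, define $\theta'$, supported in $S_0$, by
\[
\theta'_{B_0}=\theta_{0,B_0}+\omega_{B_0},\qquad
\theta'_I=\theta_I+(Z_I^TZ_I)^{-1}Z_I^T(Z_B\theta_B-Z_{B_0}\theta'_{B_0}).
\]
For fixed $\theta_B$, the map $(\theta_I,\omega_{B_0})\mapsto\theta'_{S_0}$ is injective with unit Jacobian. Put $v=v(\theta)$ and $v'=v(\theta')$, and let $H_I^\perp$ be the projection complementary to $H_I$. Then $H_Iv=H_Iv'$, and
\[
w:=H_I^\perp v=H_I^\perp(Z_B\theta_B-Z_{B_0}\theta_{0,B_0}),\qquad w':=H_I^\perp v'=H_I^\perp Z_{B_0}\omega_{B_0}.
\]
The vector $w$ depends only on $\theta_B$. Since $\|Z_{B_0}\omega_{B_0}\|\lesssim N/\sqrt n$, we have
\begin{equation}\label{w}
\|w'\|\le1,\qquad\|w\|^2\ge n\psi^2\big(\|\theta_B\|^2+\|\theta_{0,B_0}\|^2\big),\qquad\Lambda(v)-\Lambda(v')=\Lambda(w)-\Lambda(w').
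\end{equation}
Both $w$ and $w'$ lie in the orthogonal complement of $V_I$ in $V_{S\cup S_0}$, which has dimension $d$. Let $U_S$ be the norm of the projection of $q_*(\epsilon)$ onto that space.

\emph{Step 2: the truncated score.} If $y\in\cV$ and $\|y\|\lesssim\sqrt N$, then $\one^Ty=0$ and $T\|y\|_\infty\lesssim\delta$. The variance of $q_*(\epsilon_i)$ is at most $\nu$. Centering these variables and using $e^x\le1+x+x^2e^{|x|}/2$, we get
\begin{equation}\label{mgf}
\EE_0e^{y^Tq_*(\epsilon)}\le\exp\{(1+C\delta)\nu\|y\|^2/2\}.
\end{equation}
Apply this to $y=\sqrt{d\log p}\,u$, with $u$ in a $1/2$-net of the unit sphere of the space above. A union bound over the net and over $S$ shows that w.h.p.
\begin{equation}\label{US}
U_S\le C\sqrt{d\log p}\quad\text{for all }S .
\end{equation}

\emph{Step 3: comparing marginal likelihoods.} Put $\xi'=Y-X\theta'$, $t=\bar x^T(\theta-\theta')$ and $\xi^\circ=\xi'-t\one$. Then $L_{\tilde\eta,v'}=\prod_i\eta(\xi_i^\circ)$. For a large constant $C_1$, let $\mathcal E$ be the event that $\cA_n$ holds, $S_\theta\ne S_0$, and
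\begin{align}
\log(L_{\tilde\eta,v}/L_{\tilde\eta,v'})&\le\Lambda(v)-\Lambda(v')+C_1\delta\|v-v'\|,\label{Ea}\\
\bP(\cK\le C_1N\mid F,\sigma,\xi=\xi^\circ)&\ge1/2.\label{Eb}
\end{align}
Condition on $(\theta,F,\sigma)\in\cA_n$ and on $\omega$. Lemma \ref{lem:ratio} bounds the probability that \eqref{Ea} fails. Under $L_{\tilde\eta,v'}$, the vector $\xi^\circ$ is an i.i.d.\ sample from $\eta$, so \eqref{Eb} fails with probability at most $2\bP(\cK>C_1N\mid F)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:ratio}, it fails under $L_{\tilde\eta,v}$ with probability at most $e^{CN}\bP(\cK>C_1N\mid F)^{1/2}$. The prior mean of this bound is at most $e^{CN-(C_1-1)N/2}$ by Lemma \ref{lem:shift}. For large $C_1$, Lemma \ref{lem:transfer} and Theorem \ref{thm:rate} therefore show that $\mathcal E\cup\{S_\theta=S_0\}$ has posterior probability tending to one.

Now fix $(Y,\theta,\omega)$ and integrate over $(F,\sigma)$. By \eqref{Eb} and Lemma \ref{lem:shift},
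\[
\int I_{\mathcal E}\,L_{\tilde\eta,v'}\,d\Pi(F,\sigma)\le2\sum_{j\le C_1N}\cL_j(\xi'-t\one)\le2e^{CN|t|}\cL(\xi').
\]
We have $\|v-v'\|\le\|w\|+1$ and $\|\theta-\theta'\|\le\|v-v'\|/(\sqrt n\psi)$. So each of $\delta\|v-v'\|$, $N|t|$ and $\lambda\|\theta-\theta'\|_1$ is at most $C\rho_n(\|w\|+1)$. Using \eqref{Ea}, \eqref{w} and $-\Lambda(w')\le U_S+\nu/2$, we conclude that
\begin{equation}\label{compare}
e^{-\lambda\|\theta\|_1}\int I_{\mathcal E}\,L_{\tilde\eta,v}\,d\Pi(F,\sigma)\le Ce^{U_S+\Lambda(w)+\|w\|}\,e^{-\lambda\|\theta'\|_1}\cL(Y-X\theta').
\end{equation}

Let $\varpi_s=\pi_p(s)\binom ps^{-1}(\lambda/2)^s$. By \eqref{prior} and $\lambda s_n=o(\sqrt n)$, we have $p^{-C}\le\varpi_s/\varpi_{s-1}\le\sqrt n\,p^{-1-A_4}$ for $1\le s\le s_n$. Hence $\varpi_{|S|}/\varpi_{s_0}\le n^{k/2}p^{Cl-(1+A_4)k}$. Integrate \eqref{compare} over $(\theta_I,\omega_{B_0})$, where $\omega_{B_0}$ has density $p^l$, and change variables to $\theta'$. After normalization, the integral over $\theta'$ contributes at most $\Pi(S_\theta=S_0\mid Y)/\varpi_{s_0}\le1/\varpi_{s_0}$. So there is a constant $C_2$ such that, on \eqref{US}, for every $S$ and Borel set $E\subseteq\R^B$,
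\begin{equation}\label{master}
\bP(\mathcal E,\ S_\theta=S,\ \theta_B\in E\mid Y)\le p^{\,C_2l-(1+A_4)d+o(d)}\;n^{k/2}\int_Ee^{\Lambda(w)+\|w\|}\,d\theta_B .
\end{equation}

\emph{Step 4: summation.} Put $R_d=C_3\sqrt{d\log p}$ with $C_3$ large. If $\|w\|>R_d$, then \eqref{US} and \eqref{w} give
\[
\Lambda(w)+\|w\|\le-\nu\|w\|^2/4\le-\nu R_d^2/8-\nu n\psi^2\|\theta_B\|^2/8 .
\]
For $E=\{\|w\|>R_d\}$ and large $C_3$, the right side of \eqref{master} is thus at most $p^{-(1+A_4)d+o(d)}$. Its sum over $S$ tends to zero.

For $E=\{\|w\|\le R_d\}$, use \eqref{mgf}, \eqref{w} and the volume of a $k$-dimensional ball:
\[
\EE_0\,n^{k/2}\int_Ee^{\Lambda(w)+\|w\|}\,d\theta_B\le e^{C\delta R_d^2+R_d}\,(Cd\log p/k)^{k/2}=p^{o(d)} .
\]
Here the volume factor equals one when $k=0$, and we used $(d/k)^k\le e^d$. Sum the right side of \eqref{master} over those $S$ with $C_2l\le A_4d/2$. The sum has expectation at most $\sum_{d\ge1}p^{-A_4d/2+o(d)}=o(1)$.

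With posterior probability tending to one, therefore, either $S_\theta=S_0$, or
\[
d<2C_2l/A_4\quad\text{and}\quad\|w\|^2\le C_3^2\,d\log p .
\]
This proves (i), and (ii) follows from \eqref{w}. It also gives $\|w\|^2\lesssim s_0\log p$, where $w=0$ if $S_\theta=S_0$.

For (iii), it remains to bound $H_Iv$. Under $\cN_S$, this vector is normal with mean $H_Iq_0(\epsilon)/\nu$ and covariance $H_I/\nu$. Since $I\subseteq S_0$, its mean squared norm under $\Pi^\infty$ is at most $\|H_{S_0}q_0(\epsilon)\|^2/\nu^2+s_0/\nu$, which has $\PP_0$-expectation $2s_0/\nu$. Markov's inequality and Theorem \ref{thm:bvm} give (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sel}]
Under the signal condition, Theorem \ref{thm:sel}(ii) forces $S_0\subseteq S_\theta$, and then (i) forces equality. Theorem \ref{thm:bvm} gives the normal limit.

Put $u=Z_{S_0}(Z_{S_0}^TZ_{S_0})^{-1}x_{S_0}$. The limiting posterior of $x^T\theta$ is normal with mean $x^T\theta_0+u^Tq_0(\epsilon)/\nu$ and variance $\|u\|^2/\nu$. Under $\PP_0$, this mean has the same variance. It is asymptotically normal by Lindeberg's theorem, because $\|u\|_\infty\le\chi\|u\|$. This proves the first coverage statement.

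The mean response equals $\mu+(x-\bar x)^T\theta$. Define $u$ with $x-\bar x$ in place of $x$. By Theorem \ref{thm:mean}, its posterior is asymptotically normal in Kolmogorov distance, with variance $\varsigma^2/n+\|u\|^2/\nu$. The center differs from the true value by $\bar\epsilon-\EE_0\epsilon_1+u^Tq_0(\epsilon)/\nu$. The two sums here are uncorrelated because $\one^Tu=0$, and Lindeberg's theorem applies again.
\end{proof}

\section{Auxiliary Lemmas}

If $g\in C^k(\R)$, its first $k$ derivatives vanish at every non-isolated zero of $g$. Hence, for nonnegative $g$, we have $|g^{(j)}|\le D_{g,k}^j\,g$ almost everywhere for $j\le k$.

\begin{lemma}\label{lem:root}
Let $g\in C^k(\R)$ be a density with $\int D_{g,k}^{2k}g<\infty$. Then, in the sense of weak derivatives, $(\sqrt g)'=-q_g\sqrt g/2$ and $\|(\sqrt g)^{(k)}\|^2\le C_k\int D_{g,k}^{2k}g$. Moreover,
\[
c\min(|t|,1)\le d_H(\eta_0(\cdot-t),\eta_0)\le\sqrt\nu\,|t|/2\qquad(t\in\R).
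\]
\end{lemma}

\begin{proof}
For $e>0$, the $k$th derivative of $\sqrt{g+e}$ is a linear combination of terms $(g+e)^{1/2-l}g^{(j_1)}\cdots g^{(j_l)}$ with $l\ge1$ and $j_1+\dots+j_l=k$. Each is bounded by $D_{g,k}^k\sqrt g$ almost everywhere. Letting $e\downarrow0$ proves the first two claims.

The function $t\mapsto d_H(\eta_0(\cdot-t),\eta_0)$ is continuous and positive for $t\ne0$, and tends to $\sqrt2$ at infinity. Since $\|(\sqrt{\eta_0})'\|=\sqrt\nu/2$, it is bounded by $\sqrt\nu|t|/2$ and is equivalent to this bound at zero.
\end{proof}

The next lemma uses the bias correction of \citet{KRV} and \citet{STG}, and the moment matching of \citet{GV01}. The use of wider components in the tails is also studied by \citet{NR}.

\begin{lemma}\label{lem:approx}
Let $\sigma_n=n^{-1/(2\beta+\kappa^*)}$. There is a density $\eta^\circ=\sum_{j\le k_n}p_j\phi_{\sigma_n\tau_j}(\cdot-z_j)$ with
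\[
k_n\lesssim n^\gamma(\log n)^2,\qquad|z_j|\le n^C,\qquad1\le\tau_j\le n^C,\qquad d_H^2(\eta^\circ,\eta_0)\lesssim\sigma_n^{2\beta}=n^{\gamma-1}.
\]
Under (L), all $\tau_j$ equal one.
\end{lemma}

\begin{proof}
\emph{Step 1: one bandwidth.} Let $g\in C^\beta(\R)$ be nonnegative and integrable, with $\int D_g^{2\beta}g<\infty$, where $D_g=D_{g,\beta}$. We claim that for every $s>0$ there is a function $h$ with
\begin{equation}\label{oneband}
g/2\le h\le3g/2,\qquad d_H^2(\phi_s*h,g)\le C_\beta\,s^{2\beta}\int D_g^{2\beta}g .
\end{equation}
Put $h_0=\sum_{0\le2j<\beta}(-s^2/2)^jg^{(2j)}/j!$. In $\phi_s*h_0$, expand each $g^{(2j)}$ by Taylor's formula, with an integral remainder in $g^{(\beta)}$. For $0<2l<\beta$, the coefficient of $s^{2l}g^{(2l)}$ is $2^{-l}\sum_{j\le l}(-1)^j/\{j!(l-j)!\}=0$. The remainder kernels are bounded by multiples of $\phi_s$, because $\int_{|x|}^\infty(y-|x|)^r\phi_1(y)\,dy\le C_r\phi_1(x)$. Thus
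\[
|\phi_s*h_0-g|\le Cs^\beta\,\phi_s*|g^{(\beta)}| .
\]
Let $h=h_0$ on $\{g>0,\ sD_g\le1/2\}$ and $h=g$ elsewhere. Then $|h-g|\le g/2$, and $|h-h_0|\le C(sD_g)^\beta g$ almost everywhere. Hence
\[
d_H^2(\phi_s*h,g)\le\int\frac{(\phi_s*h-g)^2}{\phi_s*h}\le Cs^{2\beta}\int\frac{\{\phi_s*(D_g^\beta g)\}^2}{\phi_s*g}\le Cs^{2\beta}\int D_g^{2\beta}g ,
\]
where the last step is the Cauchy--Schwarz inequality. This proves \eqref{oneband}.

\emph{Step 2: the tails.} Put $R=\sigma_n^{-2\beta/m}$. By (D2), $\eta_0$ has mass $O(\sigma_n^{2\beta})$ outside $[-R/4,R/4]$.

Under (L), apply \eqref{oneband} to $\eta_0$ with $s=\sigma_n$, and restrict $h$ to $[-R,R]$. This set is covered by $O(R/\sigma_n)=O(n^\gamma)$ intervals of length $\sigma_n$.

Under (LS), choose smooth functions $\omega_j\ge0$, $j\ge0$, supported in $E_j=\{2^{j-1}\le1+|y|\le2^{j+1}\}$, with $\sum_j\omega_j^{2\beta}=1$ and $|\omega_j^{(k)}|\lesssim2^{-jk}$ for $k\le\beta$. They are obtained by normalizing dyadic bump functions. For $g_j=\omega_j^{2\beta}\eta_0$, Leibniz's rule gives $D_{g_j}\lesssim D+2^{-j}/\omega_j$. Apply \eqref{oneband} to $g_j$ with $s=2^j\sigma_n$. By (D1) and (D3), the squared errors sum to at most
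\[
C\sigma_n^{2\beta}\sum_j\int_{E_j}\{(2^jD)^{2\beta}+1\}\eta_0\lesssim\sigma_n^{2\beta}.
\]
Discard the pieces with $2^j>R$. Each of the $O(\log n)$ remaining pieces is covered by $O(1/\sigma_n)=O(n^\gamma)$ intervals whose length equals its bandwidth.

\emph{Step 3: discretization.} Let $k=\lceil\log n\rceil$. On each interval, Carath\'eodory's theorem lets us replace the mixing measure by one with at most $k+2$ atoms and the same moments of orders $0,\dots,k$. We have $\int|\phi_1^{(k+1)}|\le\sqrt{(k+1)!}$. By Taylor's formula, the total error in $d_V$ is at most $C/\sqrt{(k+1)!}\le1/n$. Normalizing the resulting mixture at most doubles its distance $d_H$ from $\eta_0$.
\end{proof}

Part (ii) of the last lemma converts Hellinger distance into a distance between scores. An inequality of this kind for two normal mixtures with a common variance is due to \citet{JZ}.

\begin{lemma}\label{lem:score}
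Under the conditions of Theorem \ref{thm:bvm}, the following hold uniformly over $g\in\cM_n$.
\begin{itemize}
\item[(i)] $\int q_gg=0$, and $\int e^{tq_g}g\le e^{t^2/(2\usig^2)}$ for all $t\in\R$.
\item[(ii)] $\|q_g\sqrt g-q_0\sqrt{\eta_0}\|+\|q_*\sqrt g-q_0\sqrt{\eta_0}\|\lesssim T\{d_H(g,\eta_0)+r_n\}$.
\item[(iii)] If $d_H(g,\eta_0)\le Kr_n$ and $|t|\le1/T$, then $\int g(\cdot-t)^2/g\le1+C(t^2+1/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write a draw from $g$ as $y=z+sW$, where $s\ge\usig$ and $W$ is standard normal and independent of $(z,s)$. With $\mathrm{He}_j$ the Hermite polynomials,
\[
g^{(j)}(y)/g(y)=E\{(-s)^{-j}\mathrm{He}_j(W)\mid y\}.
\]
Jensen's inequality gives (i). It also gives $\int D_{g,k}^{2k}g\le C_k\usig^{-2k}$ for every $k$. Fix an integer $k\ge\max(2,1/\zeta)$, so that $(T\usig)^{-k}\lesssim1/n$ by \eqref{rel}.

For (ii), use Plancherel's identity and split the frequencies at $T$. By Lemma \ref{lem:root} and \eqref{rel},
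\begin{align*}
\|(\sqrt g-\sqrt{\eta_0})'\|&\le T\,d_H(g,\eta_0)+T^{1-k}\|(\sqrt g)^{(k)}\|+T^{1-\beta}\|(\sqrt{\eta_0})^{(\beta)}\|\\
&\lesssim T\{d_H(g,\eta_0)+r_n\}.
\end{align*}
This bounds the first term in (ii). The second is at most $T\,d_H(g,\eta_0)+\|(q_*-q_0)\sqrt{\eta_0}\|$, and the last norm is $O(T^{1-\beta})=O(Tr_n)$ by (D1).

For (iii), put $f=g(\cdot-t)/g$. Splitting at $f=4$ gives
\[
\int f^2g-1=\int(f-1)^2g\le9\,d_H^2(g(\cdot-t),g)+\int|f-1|^kg .
\]
The first term is at most $Ct^2\int q_g^2g$, which is $O(t^2)$ by (ii). The map $(x,y)\mapsto|x-y|^k/y^{k-1}$ is jointly convex. So the second term is at most its largest value over single normal components,
\[
\sup_{s\ge\usig}E\big|e^{tW/s-t^2/(2s^2)}-1\big|^k\lesssim(|t|/\usig)^k\lesssim1/n .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bickel(1982)]{Bickel} Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
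\bibitem[Bickel et al.(1993)]{BKRW} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Castillo et al.(2015)]{CSV} Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\bibitem[Chae et al.(2019a)]{CKK} Chae, M., Kim, Y. and Kleijn, B. J. K. (2019a). The semi-parametric Bernstein--von Mises theorem for regression models with symmetric errors. \emph{Statist. Sinica} 29, 1465--1487.
\bibitem[Chae et al.(2019b)]{CLD} Chae, M., Lin, L. and Dunson, D. B. (2019b). Bayesian sparse linear regression with unknown symmetric error. \emph{Inf. Inference} 8, 621--653.
\bibitem[Ghosal et al.(2000)]{GGV} Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
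\bibitem[Ghosal and van der Vaart(2001)]{GV01} Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.
\bibitem[Ghosal and van der Vaart(2007)]{GV07} Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35, 192--223.
\bibitem[Ghosal and van der Vaart(2017)]{GVbook} Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
\bibitem[Jeong and Ghosal(2021)]{JG} Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. \emph{Electron. J. Stat.} 15, 3040--3111.
\bibitem[Jiang and Zhang(2009)]{JZ} Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.
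\bibitem[Kasprzak et al.(2022)]{KGB} Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.
\bibitem[Katsevich(2025)]{Kat} Katsevich, A. (2025). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. \emph{Inf. Inference}.
\bibitem[Kleijn(2021)]{Kleijn} Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.} 49, 182--202.
\bibitem[Korwar and Hollander(1973)]{KH} Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.} 1, 705--711.
\bibitem[Kruijer et al.(2010)]{KRV} Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4, 1225--1257.
\bibitem[Kundu and Dunson(2014)]{KD} Kundu, S. and Dunson, D. B. (2014). Bayes variable selection in semiparametric linear models. \emph{J. Amer. Statist. Assoc.} 109, 437--447.
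\bibitem[Lee et al.(2025)]{LCM} Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. \emph{Ann. Statist.}
\bibitem[Lee et al.(2020)]{LCL} Lee, K., Chae, M. and Lin, L. (2020). Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors. arXiv:2008.13174.
\bibitem[Li and Lu(2026)]{LiLu} Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\bibitem[Lo(1987)]{Lo} Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.} 15, 360--375.
\bibitem[Naulet and Rousseau(2016)]{NR} Naulet, Z. and Rousseau, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.
\bibitem[Pisier(1986)]{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.
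\bibitem[Rosa(2026)]{Rosa} Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.
\bibitem[Rossell and Rubio(2018)]{RR} Rossell, D. and Rubio, F. J. (2018). Tractable Bayesian variable selection: beyond normality. \emph{J. Amer. Statist. Assoc.} 113, 1742--1758.
\bibitem[Shen et al.(2013)]{STG} Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100, 623--640.
\bibitem[Vershynin(2018)]{Versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\end{document}
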